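# Computability in mixed Markov chains

Claude

*Autonomous unpublished manuscript*

**The free energy per site of a positive, homogeneous Markov field on a lattice can be computed to any accuracy from a large enough box. We ask whether this remains true of mixed Markov models [Fridman, A. (2003) *Proc. Natl. Acad. Sci. USA* 100, 8092–8096], whose address variables point to other nodes and pull back their values. We study chains that carry a letter and $k$ pointers at every site. A priori, each sequence of pointers advances in step with the chain, except that with a fixed probability it jumps to a uniformly random site. The same positive interaction function acts at every site. For $k=1$, we prove that the free energy per site converges and, for rational data, can be computed to any accuracy. For $k=2$ and any fixed rational jump probability in $(0,1)$, no algorithm that is given the alphabet and the interaction function can approximate the limit within an additive constant, even when the limit is known to exist. Nor can an algorithm decide whether a given set of letters fills nearly all or almost none of a long chain, even when the answer survives changing every interaction weight by a factor of two. The negative results combine an undecidability theorem of Bowen, Chapman, Lubotzky, and Vidick with a property of mixed models proved here: summing out the letters lets pointers follow one another around loops, although pointers to pointers are forbidden.**

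A homogeneous graphical model is specified by one table of weights, repeated at every site. One usually wants to know how such a model behaves when the number of sites is large, and one finds out by computing or sampling at a moderate size. For positive Markov fields on a lattice, this practice has a simple justification. Cutting the lattice into cubes of side $\ell$ changes the logarithm of the normalizing constant by $O(1/\ell)$ per site (1). The computation may be expensive, and faster methods need further hypotheses (2), but one knows in advance how large a system is large enough.

Mixed Markov models, proposed by Mumford (3) and analyzed by Fridman (4), add *address variables*, or *pointers*, whose values are nodes. An interaction function can read the variables to which the pointers in its clique point. Fridman showed that these models have a local Markov property, that instantiating pointers does not increase the number of edges, and that each step of a Gibbs sampler is inexpensive. It is natural to ask whether their behavior at large sizes can be predicted as well. The question already arises in the following example.

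> A long text contains approximate repeats. Each letter is a noisy copy of a letter somewhere in the text. If letter $t$ is copied from position $i$, then letter $t+1$ is usually copied from position $i+1$, but now and then the source moves to a new place.

Similar copying processes are used for DNA sequences (5, 6). There the source lies in earlier material, so the model is normalized automatically. In a mixed model the source may lie anywhere, and a letter may have several sources. We show that the number of sources is decisive: the limiting free energy is computable with one and cannot be approximated with two.

Undecidability is familiar for lattice models with hard constraints (7, 8) and for quantum ground states (9), where it is accompanied by abrupt changes of behavior at very large sizes (10). The cutting argument above excludes it for the free energy of positive lattice models. Our source of undecidability is different. It is the theorem of Bowen, Chapman, Lubotzky, and Vidick (11, 12), built on the methods of ref. 13, that the best average value of a local test over all finite systems of permutations cannot be approximated. The closest earlier application we know is by Lyons, Terlov, and Vidnyánszky (14). They deduced that there is no computable bound on the size of a graph needed to imitate the neighborhood statistics of a given bounded-degree graph. These results concern the class of all finite graphs. In our models the graph is a fixed strip, nothing is optimized, and every configuration has positive probability.

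## Definition

Fix a finite alphabet $\Sigma$, an integer $k\ge1$, a *jump probability* $\varepsilon\in(0,1)$, and an *interaction function* $W:\Sigma^{k+2}\to(0,\infty)$. The regular nodes, or *sites*, are $1,\dots,n$, read modulo $n$. Site $t$ carries a letter $x_t\in\Sigma$. It is accompanied by $k$ address variables $a^1_t,\dots,a^k_t$, whose values are sites. As in the template examples of ref. 4, the value nil is not used.

The sequence $\mathbf a^j=(a^j_1,\dots,a^j_n)$ is the $j$th *track*. The prior probability of a track is

$$\pi(\mathbf a^j)=\frac1n\prod_{t=1}^{n-1}\Big((1-\varepsilon)\,\mathbf 1[a^j_{t+1}=a^j_t+1]+\frac{\varepsilon}{n}\Big).$$

**Definition 1:** The *mixed Markov chain* of length $n$ is the distribution

$$P_n(\mathbf x,\mathbf a)=\frac1{Z_n}\prod_{j=1}^k\pi(\mathbf a^j)\prod_{t=1}^nW\big(x_t,x_{t+1};x_{a^1_t},\dots,x_{a^k_t}\big).\qquad\textbf{[1]}$$

Its *free energy per site* is $f_n=n^{-1}\log Z_n$. Given a set of letters $\Sigma_0\subset\Sigma$, we write $\rho_n$ for the expected fraction of sites whose letter lies in $\Sigma_0$.

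Eq. **1** is a positive mixed Markov model in the sense of ref. 4. Sites $t$ and $t+1$ form a clique with the $k$ pointers at $t$, and consecutive pointers of a track are adjacent. The graph is a closed strip of bounded width, with degrees at most $2k+2$.

By a *$k$-graph* we mean a finite nonempty set of nodes with $k$ maps to itself, drawn as directed edges labeled $1,\dots,k$. The transient edges $t\to a^j_t$ of a configuration form a $k$-graph. We call $W$ *simple* if it does not depend on $x_{t+1}$, and we then omit that argument. For a simple $W$ and a $k$-graph $\Gamma$ with $|\Gamma|$ nodes and maps $a^1,\dots,a^k$, put

$$Z_W(\Gamma)=\sum_{\mathbf x}\prod_{v}W\big(x_v;x_{a^1(v)},\dots,x_{a^k(v)}\big).$$

In this case $Z_n$ is the average of $Z_W(\Gamma)$ over the prior on the tracks.

## Free Energy

Even with one track, the convergence of $f_n$ is not a matter of cutting the chain into pieces. Pointers reach across every cut, and sending a jump to a prescribed place costs a factor of order $1/n$, which changes with the length. Nevertheless, the limit exists and can be found.

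**Theorem 1.** *Let $k=1$. For every $W$ and $\varepsilon$, the sequence $f_n$ converges. There is an algorithm that, given $\Sigma$ and rational $W$, $\varepsilon$, and $\delta>0$, returns an $N$ such that $|f_m-f_n|\le\delta$ for all $m,n\ge N$.*

The reason is that a single pointer can be followed in only one way. Up to a small error, the chain decomposes into tiles of bounded size, and these can be reassembled at any other large length. The decomposition is a multiscale packing in the spirit of Ornstein and Weiss (15), and the counting uses the method of types (16).

With two pointers, the transient graph can contain interlocking loops. An interaction function has no direct way to follow them, since pointers to pointers are forbidden. We show next that the letters can do this on its behalf.

**Definition 2:** The *loop neighborhood* $K_r(\Gamma,v)$ is the rooted, edge-labeled graph formed by $v$ and all closed directed walks through $v$ of length at most $r$. A *loop score* is a rational-valued function $\varphi(\Gamma,v)$ that, for some $r$, depends only on the isomorphism class of $K_r(\Gamma,v)$ and vanishes when $K_r(\Gamma,v)$ has no edges.

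A loop score is specified by a finite table.

**Theorem 2.** *Given $k$, a loop score $\varphi$, and a rational $\eta>0$, one can compute an alphabet and a simple, positive, rational $W$ such that*

$$\Big|\log Z_W(\Gamma)-\sum_v\varphi(\Gamma,v)\Big|\le\eta\,|\Gamma|\qquad\textbf{[2]}$$

*for every $k$-graph $\Gamma$. Moreover, $\sum_xW(x;y^1,\dots,y^k)=1$ for all $y^1,\dots,y^k$.*

The theorem needs no bound on the number of pointers that share a target. This matters because a mixed model allows any number of them to do so.

The chain can also realize any prescribed $k$-graph $\Gamma$ at a cost per site that does not depend on $\Gamma$. Cut it into $|\Gamma|$ intervals of length $\lfloor n/|\Gamma|\rfloor$, one for each node, and a remainder. On track $j$, translate the interval of $v$ onto that of $a^j(v)$, and let the remaining sites point to themselves. The transient graph then consists of $\lfloor n/|\Gamma|\rfloor$ copies of $\Gamma$ and fewer than $|\Gamma|$ single nodes. Each track has prior probability at least $(1-\varepsilon)^n(\varepsilon/n)^{|\Gamma|+1}$. Hence, for simple $W$,

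$$\liminf_{n\to\infty}f_n\ \ge\ \frac{\log Z_W(\Gamma)}{|\Gamma|}+k\log(1-\varepsilon).\qquad\textbf{[3]}$$

Eqs. **2** and **3** let a long chain search through all finite graphs for one with a high score. This leads to our main result.

**Theorem 3.** *Let $k=2$, and let $\varepsilon,\eta\in(0,1)$ be rational. From a Turing machine $M$ one can compute an alphabet $\Sigma$, a subset $\Sigma_0$, and a simple, positive, rational $W$ such that $f_n$ converges and*

(i) *if $M$ does not halt, then $f_n\le0$ and $\rho_n\ge1-\eta$ for all $n$;*

(ii) *if $M$ halts, then $f_n\ge1/\eta$ and $\rho_n\le\eta$ for all sufficiently large $n$.*

*Statements* (i) *and* (ii) *remain true if $W$ is replaced by any interaction function $W'$ with $W/2\le W'\le2W$.*

Since $1/\eta$ is arbitrary, no algorithm approximates $\lim f_n$ within any fixed additive constant. The same holds for $k>2$, because $W$ may ignore the additional tracks.

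## Probabilistic Inference

For a fixed length and rational data, $\rho_n$ is a rational number that can be found by enumeration or estimated by Gibbs sampling. *Theorem 3* limits what can be inferred from the result.

Take $\eta=1/100$, and let $N(W)$ be any computable function of the model. Then there is a two-pointer chain with $\rho_n\ge0.99$ for every $n\le N(W)$ and $\rho_n\le0.01$ for all sufficiently large $n$. Otherwise, computing $\rho_n$ for $n\le N(W)$ would decide whether $M$ halts. Thus even exact inference at every length up to $N(W)$ can be misleading about long chains.

With one pointer, the alternatives of *Theorem 3* can be told apart. Multiply $W$ by $e^h$ whenever $x_t\in\Sigma_0$. The derivative of the resulting free energy $f_n(h)$ is $\rho_n(h)$, so

$$f_n(\log2)-f_n(0)=\int_0^{\log2}\rho_n(h)\,dh.$$

By *Theorem 1*, the left side has a computable limit. That limit decides whether $\rho_n$ is eventually at least $0.99$ or eventually at most $0.01$, provided the same alternative holds for all $W'$ between $W$ and $2W$. The same argument applies to positive homogeneous Markov fields on a lattice of any dimension. In this respect, a chain with two pointers per site is harder to predict than any of them.

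## Examples

The text with repeats gives the simplest case of the mechanism in *Theorem 2*. Let $\Sigma=\{-1,1\}$, $k=1$, and $W(x;y)=(1+\theta xy)/2$ with $0<\theta<1$. Summing out the sites that lie on no cycle gives 1, and summing around a cycle gives the trace of a matrix power. Therefore

$$Z_W(\Gamma)=\prod_{\text{cycles }C}\big(1+\theta^{|C|}\big).$$

The letters reward short cycles of pointers, although no interaction function can see a cycle.

Two pointers allow a chain to fold itself into a prescribed geometry. Consider the group generated by $\alpha,\beta$ with relations $\alpha^3=\beta^2=(\alpha\beta)^p=1$. Its Cayley graph is the graph of a tiling of the Euclidean plane when $p=6$ and of the hyperbolic plane when $p=7$. Both groups are residually finite, so for each $r$ some finite 2-graph has the loop neighborhood $K_r$ of the tiling at every node.

Give this neighborhood the score $K$ and all others the score 0, and apply *Theorem 2* with $\eta=1$. By Eq. **3**, $Z_n\ge e^{(K-2)n}(1-\varepsilon)^{2n}$ for large $n$. By Eq. **2**, the configurations in which more than $\delta n$ sites have a different loop neighborhood have total weight at most $e^{(K-K\delta+1)n}$. Choose $K$ with $K\delta>3-2\log(1-\varepsilon)$. Then, with probability tending to 1, the transient graph has the loop neighborhood of the tiling at all but $\delta n$ sites.

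## Conclusion

For the mixed Markov chains of Eq. **1**, the boundary of computability lies between one and two pointers per site. With one, the free energy converges at a computable rate (*Theorem 1*). Summing out the letters can approximately impose any local preference on the loops of the transient graph (*Theorem 2*). With two pointers, this makes it impossible to approximate the limiting free energy or the letter frequencies of long chains (*Theorem 3*), although the graph is sparse and all weights are positive.

Two questions remain. The alphabet in *Theorem 3* grows with the machine, and we have not shown that one fixed alphabet suffices. Also, we prove convergence of $f_n$ for the two-pointer chains that we construct, but we do not know whether it holds for all of them.

## Appendix: Proofs of Theorems

A track can be drawn from $\pi$ in two stages. First, cut each of the $n-1$ gaps between consecutive sites independently with probability $\varepsilon$, dividing the chain into *segments*. Then translate each segment by an independent uniform amount modulo $n$. With $\zeta=\varepsilon/(1-\varepsilon)$, a division into $r$ segments has probability

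$$\varepsilon^{-1}(1-\varepsilon)^n\zeta^r.\qquad\textbf{[4]}$$

Other notation is local to the proof of each theorem.

**Proof of Theorem 1:** We begin with the decomposition. Let $D\subset\mathbb Z/m$ be a disjoint union of intervals, called *long segments*, and let $a:D\to\mathbb Z/m$ be a translation on each of them. Fix an integer $T\ge2$.

A *stack of width $h$* is a sequence of $p\le T$ disjoint intervals $J_1,\dots,J_p$ of length $h$, each inside a long segment, with $a(J_i)=J_{i+1}$ for $i<p$. We require it to be either *closed*, meaning that $a(J_p)=J_1+s$ for an integer *twist* $s$ with $|s|\le h/T$, or else *open*, in which case $p=T$.

***Lemma 1.*** *Let $\lambda$ be a positive integer, and suppose that every long segment is longer than $\lambda^+=\lambda T^{T^3+T}$. Then $D$ can be partitioned into $O(Tm/\lambda)$ intervals of length at most $\lambda^+$, of three kinds:*

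1. *the intervals of a family of disjoint stacks;*
2. *waste, of total length $O(m/T)$;*
3. *leaves, each inside a long segment, ordered so that the image of a leaf meets no leaves other than earlier ones.*

*The implied constants are absolute.*

*Proof:* Consider the widths $\lambda T^i$ for $0\le i<T^3+T$, from largest to smallest. At each width, add stacks disjoint from all those already chosen for as long as possible. Divide the widths into $T$ groups of $T^2+1$ consecutive values. In some group, the chosen stacks cover at most $m/T$ sites. Let $h$ be the largest width in that group. *Keep* only the stacks of width greater than $h$, and hence at least $Th$.

Let $N$ be the union of the following intervals:

- the $h'$-neighborhood of each interval of a chosen stack whose width $h'$ belongs to the group;
- the $h$-neighborhood of each endpoint of a kept interval or of a long segment.

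There are $O(m/\lambda)$ of these intervals, each has length at least $\lambda$, and $|N|=O(m/T)$. Let $K$ be the union of $N$, the kept stacks, and the complement of $D$.

We claim that every orbit $t,a(t),a^2(t),\dots$ meets $K$ within its first $T$ terms. Suppose that the first $T$ terms $t_1,\dots,t_T$ avoid $K$. They have fewer than $T^2$ pairwise cyclic distances. So for some width $h'$ in the group, none of these distances lies in $(h'/T,h']$. Put $J_i=[t_i,t_i+h')$. By the definition of $K$, each $J_i$ lies inside a long segment and misses every chosen stack of width at least $h'$.

If all the distances exceed $h'$, then $J_1,\dots,J_T$ is a stack. Otherwise choose $i<j$ with $t_i$ and $t_j$ at distance at most $h'/T$ and with $j-i$ minimal. Then $J_i,\dots,J_{j-1}$ are disjoint and form a closed stack. In either case another stack of width $h'$ could have been added. This proves the claim.

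Each maximal interval of the complement of $K$ lies in one long segment and is followed by at least $\lambda$ sites of $N$. Those shorter than $\lambda$ therefore have total length at most $|N|$. Add them to $K$. Now all maximal intervals of $K$ and of its complement have length at least $\lambda$. The waste is the part of $K\cap D$ outside the kept stacks, cut into $O(m/\lambda)$ intervals of length at most $\lambda$.

Cut the complement of $K$ into at most $2m/\lambda$ intervals of length at most $\lambda$. The image of any such interval, or of a subinterval, consists of at most one interval in $K$ and at most one outside. Define the *depth* of a site as the number of steps its orbit takes to reach $K$. By the claim, each of our intervals splits into at most $T$ intervals of constant depth. These are the leaves, ordered by increasing depth. □

We turn to the theorem. Let $q=|\Sigma|$, let $T$ be large, and put $\eta=1/T$. From now on, constants in $O(\cdot)$ depend only on $W$ and $\varepsilon$. A quantity is *bounded* if it has a bound depending only on $T$, $W$, and $\varepsilon$. We assume that $m$ and $n$ exceed a sufficiently large number of this kind. All these constants can be computed when the data are rational.

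Put $Y_n=\varepsilon(1-\varepsilon)^{-n}Z_n$, so that by Eq. **4** each segment carries the weight $\zeta$. Because $m$ and $n$ can be exchanged, it suffices to prove

$$\frac1n\log Y_n\ge\frac1m\log Y_m-O(\eta).\qquad\textbf{[5]}$$

*Step 1: Cutting the chain of length $m$.* For an integer $L$, put $\lambda=T^3Lq^L$ and $L^+=\lambda T^{T^3+T}$. Given a division into segments, some $L$ among the first $T$ terms of $1,1^+,1^{++},\dots$ has the property that the segments with length in $(L,L^+]$ cover at most $\eta m$ sites. Take the first such $L$. Call those segments *medium*, the shorter ones *short*, and the longer ones *long*.

Cut each maximal run of short and medium segments, at ends of segments, into *loose intervals* of length at most $2L^+$, all but the last of length at least $L^+$. The *outline* of the division consists of $L$, the long segments, and the loose intervals. It has $O(m/T^2)$ intervals, so there are $e^{O(\eta m)}$ outlines.

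At the cost of a factor $e^{O(\eta m)}$ in $Y_m$, we may keep one outline and discard the weights $\zeta$ of its long segments. We then bound the average over the translations of the long segments by its largest term, and apply *Lemma 1* to those translations.

Call the loose intervals and the intervals of the lemma *strands*. They partition the chain. Their number is $O(Tm/\lambda)$, and hence at most $\eta m/(Lq^L)$ for large $T$. A *tile* is a stack, or a single loose, leaf, or waste strand.

*Step 2: An upper bound for $Y_m$.* A *state* consists of the letters $\mathbf x$, the division of the loose strands into segments, and the word pulled back by each short segment. Given $\mathbf x$ and the division, the short segments pull back their words independently. A word $w$ has probability $F_{\mathbf x}(w)$, the fraction of the $m$ cyclic positions at which it occurs in $\mathbf x$.

The *form* of a tile records its kind and the number and length of its strands. For a stack it also records whether it is closed and, if so, its twist. For a leaf it also records the word pulled back. The *content* $c$ of a tile consists of its form $\langle c\rangle$, its letters, and, for a loose tile, its segments and the words pulled back by its short segments. The number of possible contents is bounded.

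Call a site *clean* if it is not the last in its strand and it lies

- in a short segment or a leaf, or
- in a strand of a stack other than the last, or
- at position $i$ in the last strand of a closed stack of width $h$ and twist $s$, with $1\le i+s\le h$.

The content of a tile determines its clean sites and the factor $W$ at each of them. Let $g(c)$ be the product of these factors, multiplied by $\zeta$ for each segment if the tile is loose. Only $O(\eta m)$ sites are not clean. Their factors contribute $e^{O(\eta m)}$, because $W$ is positive.

The *type* $\nu$ of a state is defined by letting $m\nu(c)$ be the number of tiles with content $c$. Let $\nu\langle c\rangle$ be the sum of $\nu$ over all contents with the same form as $c$. The number of states of type $\nu$ is at most

$$\prod_c\big(\nu\langle c\rangle/\nu(c)\big)^{m\nu(c)},$$

where contents with $\nu(c)=0$ are omitted. To see this, fill the tiles at random one after another, taking the leaves last and in their order. When a tile is reached, its form is already determined. Give it each content $c$ of that form with probability $\nu(c)/\nu\langle c\rangle$, and stop if the form does not occur in $\nu$. Every state of type $\nu$ is produced with probability equal to the reciprocal of the displayed product.

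For a word $w$ of length at most $L$, let $mF_\nu(w)$ be the number of its occurrences that lie inside single strands. This number depends only on the type. By our bound on the number of strands,

$$F_{\mathbf x}(w)\le\bar F(w):=F_\nu(w)+\eta q^{-L}.$$

The number of types is at most a bounded power of $m+1$. Consequently, for the type $\nu$ of some state,

$$\frac1m\log Y_m\le\Phi+O(\eta),\qquad\textbf{[6]}$$

where

$$\Phi=\sum_c\nu(c)\Big(\log\frac{\nu\langle c\rangle}{\nu(c)}+\log g(c)+\sum_{w\in c}\log\bar F(w)\Big).$$

The inner sum has one term for each short segment of $c$, with $w$ the word it pulls back.

*Step 3: Reassembly at length $n$.* We use $N(c)=\lfloor(1-4\eta)n\nu(c)\rfloor$ tiles of content $c$. For each form with $p$ strands of length $h$, reserve $p$ *rows*. Each row is an interval containing one slot of length $h$ for every tile of that form. The $i$th tile of that form will occupy the $i$th slot in each of the $p$ rows. Place all rows side by side.

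At least $4\eta n$ sites remain. Make them one segment and write a fixed text on it. For each leaf form, with pulled-back word $w$, the text contains a *reservoir* consisting of $\lceil\sqrt n\,\rceil$ repetitions of $w$. The rest of the text, of length at least $3\eta n$, is a periodic de Bruijn sequence of order $L$. Every word of length at most $L$ occurs in it at least $2\eta q^{-L}n$ times.

Set the pointers outside the loose rows as follows.

- Each row of a stack form is one segment and is translated onto the next row. For a closed form, the last row is translated onto the first, shifted by the twist.
- Each leaf row is cut into as few segments as possible, each consisting of at most $\lceil\sqrt n\,\rceil$ whole slots. Each is translated to the start of its reservoir.
- Each waste row is one segment.

Fix any translations left unspecified outside the loose rows arbitrarily. This uses at most a bounded multiple of $\sqrt n$ segments. Each contributes $\zeta/n$, so together they contribute at least $e^{-\eta n}$.

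Now distribute the contents of each form among its slots in every possible order, with multiplicities $N(c)$. Different orders give disjoint contributions to $Y_n$. In each of them, the clean sites have the factors recorded in $g(c)$, and only $O(\eta n)$ sites are not clean. Every resulting string $\mathbf x'$ satisfies

$$F_{\mathbf x'}(w)\ge(1-4\eta)\bar F(w)\qquad(|w|\le L),$$

since the de Bruijn sequence covers both the term $\eta q^{-L}$ and the loss from rounding. There are at most $n$ short segments. Each order therefore contributes at least

$$e^{-O(\eta n)}\prod_c\Big(g(c)\prod_{w\in c}\bar F(w)\Big)^{N(c)}.$$

The number of orders is a product of multinomial coefficients. By Stirling's formula, its logarithm differs from

$$(1-4\eta)n\sum_c\nu(c)\log\frac{\nu\langle c\rangle}{\nu(c)}$$

by at most a bounded multiple of $\log n$. Since $|\log g(c)|$ and $|\log\bar F(w)|$ are bounded, we obtain

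$$\frac1n\log Y_n\ge(1-4\eta)\Phi-O(\eta).$$

Together with Eq. **6** and $m^{-1}\log Y_m=O(1)$, this proves Eq. **5**. □

**Proof of Theorem 2:** We design $W$ so that its high-temperature expansion is a polymer model (17) whose polymers are coverings of prescribed graphs. We then estimate that model by induction on the volume, following Dobrushin (18).

Let $r\ge1$ be the radius of the score. A *pattern* is a rooted graph with at least one edge, with at most one outgoing edge of each label at each node, that is a union of closed walks of length at most $r$ through its root. There are finitely many patterns up to isomorphism, and each is strongly connected.

Write $P\preceq P'$ if there is an injection from $P$ to $P'$ that preserves the root and the labeled edges. This is a partial order, so Möbius inversion gives rationals $c_P$ with $\varphi(P')=\sum_{P\preceq P'}c_P$. An embedding of $P$ in $\Gamma$ is determined by the image $v$ of the root, and its image lies in $K_r(\Gamma,v)$. If $N_P(\Gamma)$ is the number of embeddings, then

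$$\sum_v\varphi(\Gamma,v)=\sum_Pc_PN_P(\Gamma).\qquad\textbf{[7]}$$

Take the disjoint union of the patterns. Call its nodes *roles*, let $R$ be their number, and let $E$ be its set of edges. Put $C=\max(1,\max_P|c_P|)$. Choose $\theta\le\min(1,\eta)/(8R^3C^2)$ with $1/\theta$ a positive integer, and put $\lambda=\theta^R$.

Set $\delta_u=c_P\theta^{R-|P|+1}$ if $u$ is the root of $P$, and $\delta_u=\theta$ for every other role. Then $|\delta_u|\le C\theta$ and $\prod_{u\in P}\delta_u=\lambda c_P$. On the alphabet $\{-1,1\}^E$ define

$$V(x;y^1,\dots,y^k)=2^{-|E|}\Big(1+\sum_u\delta_u\prod_{e\text{ entering }u}x(e)\prod_{e\text{ leaving }u}y^{j(e)}(e)\Big),$$

where $j(e)$ is the label of $e$. This function is positive because $RC\theta<1$. It sums to 1 over $x$ because every role has an entering edge.

Expand the product in $Z_V(\Gamma)$. A term assigns roles to some of the nodes of $\Gamma$, at most one role to each. Let $S_u$ be the set of nodes with role $u$. For an edge $e$ from $u$ to $u'$ with label $j$, the sign $x_v(e)$ occurs with exponent

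$$\mathbf 1[v\in S_{u'}]+\#\{v'\in S_u:a^j(v')=v\}.$$

The term survives the sum over $\mathbf x$ exactly when all these exponents are even. In that case $a^j(S_u)\supset S_{u'}$, so $|S_u|\ge|S_{u'}|$. Strong connectivity forces equality, and therefore

$$a^j\text{ maps }S_u\text{ bijectively onto }S_{u'}\text{ for every such edge.}\qquad\textbf{[8]}$$

Conversely, Eq. **8** makes all the exponents even.

For an assignment satisfying Eq. **8**, join each node to its images under these bijections. Call the connected components, with their roles, *polymers*. A polymer $\gamma$ uses every role of one pattern $P$ the same number $s$ of times. We call $s$ its *degree*. It has at most $sR$ nodes and weight $w(\gamma)=(\lambda c_P)^s$. The polymers of degree one are exactly the embeddings of patterns.

Every edge of $P$ lies on a closed walk, and a closed walk at $u$ permutes $S_u$. Thus every edge of a polymer lies on a directed cycle, and polymers are strongly connected. A polymer can therefore be recovered from any one of its nodes and that node's role, by following pointers forward. It follows that *each node of $\Gamma$ belongs to at most $R$ polymers*, however many pointers point to it.

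For a set $U$ of nodes, let $\Xi(U)$ be the sum of $\prod w(\gamma)$ over all families of disjoint polymers contained in $U$. For the set of all nodes, this is $Z_V(\Gamma)$. For $v\in U$,

$$\frac{\Xi(U)}{\Xi(U\setminus v)}=1+\sum_{\gamma:\ v\in\gamma\subset U}w(\gamma)\frac{\Xi(U\setminus\gamma)}{\Xi(U\setminus v)}.\qquad\textbf{[9]}$$

Put $\kappa=2RC\lambda$, so that $R\kappa\le1/4$. We show by induction on $|U|$ that $\Xi(U)>0$ and that the left side of Eq. **9** is within $\kappa$ of 1. For a polymer of degree $s$, the induction hypothesis places the quotient on the right between $(1+\kappa)^{-sR}$ and $(1-\kappa)^{-sR}\le2^s$. Each of the at most $R$ terms is thus at most $(2C\lambda)^s\le2C\lambda$ in absolute value. This completes the induction.

When $s=1$, the same quotient is within $2R\kappa$ of 1. When $s\ge2$, the whole term is at most $(2C\lambda)^2$ in absolute value. Hence the sum in Eq. **9** is within $R\kappa^2$ of the total weight of the degree-one polymers occurring in it.

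Now take logarithms, using $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, and remove the nodes one at a time. Each polymer of degree one is counted once, so

$$\Big|\log Z_V(\Gamma)-\lambda\sum_Pc_PN_P(\Gamma)\Big|\le2R\kappa^2|\Gamma|=8R^3C^2\lambda^2|\Gamma|\le\eta\lambda|\Gamma|.$$

Finally, let $W$ be the product of $1/\lambda$ copies of $V$, acting on separate coordinates of a product alphabet and using the same pointers. Then $Z_W=Z_V^{1/\lambda}$, and Eq. **2** follows from Eq. **7**. □

**Proof of Theorem 3:** We first state the result that we import. A *test* consists of positive integers $d$ and $\ell$ and a function $\tau$ with rational values in $[0,1]$. The argument of $\tau$ is a set of reduced words of length at most $\ell$ in $d$ generators and their inverses. Given permutations $\sigma_1,\dots,\sigma_d$ of a finite nonempty set $Y$, apply $\tau$ to the set of such words that fix $y$, and average over $y\in Y$. The supremum of this average over all $Y$ and all permutations is the *value* of the test, written $\mathrm{val}$.

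***Fact*** (refs. 11 and 12; see also ref. 14, Theorem 8 and the remark following it). *From a Turing machine $M$ one can compute a test and a rational $\Delta>0$ such that $\mathrm{val}=1$ if $M$ halts and $\mathrm{val}\le1-\Delta$ otherwise.*

Fix this test and put $m=2d+1$. Encoding several permutations by two is standard (14). We need a version that is a loop score and remains valid when the two maps are not permutations.

***Lemma 2.*** *One can compute a loop score $\varphi$ such that $\sum_v\varphi(\Gamma,v)\le\mathrm{val}\cdot|\Gamma|$ for every 2-graph $\Gamma$. The average score comes arbitrarily close to $\mathrm{val}$ on 2-graphs whose maps are permutations with all cycles of length at most $m$.*

*Proof:* Write $\alpha,\beta$ for the two maps, and put $g_j=\alpha^j\beta\alpha^j$ for $0<j<m$. Call a node $v$ *marked* if

$$\alpha^mv=v,\qquad\beta v=v,\qquad\alpha^{m-j}\beta\alpha^jv\ne v\quad(0<j<m).$$

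If $v$ is marked and $0<j<m$, then $\beta$ does not fix $\alpha^jv$. So the $\alpha$-cycle of $v$ has length $m$ and contains no other marked node. The set $Y$ of marked nodes therefore has size at most $|\Gamma|/m$.

Call a marked node $u$ *sound* if, for all $0<j<m$, we have $g_{m-j}g_ju=u$ and $g_ju$ is marked. Call $v$ *testable* if every product of at most $\ell$ of the $g_j$, including the empty product, takes $v$ to a sound node. Interpret the $j$th generator as $g_j$ and its inverse as $g_{m-j}$. For testable $v$, let $\varphi(\Gamma,v)$ be $m$ times the value of $\tau$ on the set of words that fix $v$. For other nodes, let it be 0.

For $j\le d$, the pairs $(u,u')\in Y^2$ with $g_ju=u'$ and $g_{m-j}u'=u$ form a partial bijection. Extend it to a permutation $\sigma_j$ of $Y$. At a testable node, every word of length at most $\ell$ acts in the same way through the $g_j$ as through the $\sigma_j$. Since $\tau\ge0$, the total score is at most $m|Y|\,\mathrm{val}\le|\Gamma|\,\mathrm{val}$.

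Conversely, given permutations $\sigma_1,\dots,\sigma_d$ of a set $Y$, put $\sigma_0=\mathrm{id}$ and $\sigma_{m-j}=\sigma_j^{-1}$. On $Y\times\mathbb Z/m$ define

$$\alpha(y,j)=(y,j+1),\qquad\beta(y,j)=(\sigma_jy,-j).$$

Then $\alpha^m$ and $\beta^2$ are the identity. As $m$ is odd, the marked nodes are exactly the nodes $(y,0)$, and $g_j(y,0)=(\sigma_jy,0)$. All of them are testable, so the average score equals the average of $\tau$ over $Y$.

It remains to see that $\varphi$ is a loop score. Check the conditions above for words in order of increasing length, stopping at the first failure. Always check $g_{m-j}g_ju=u$ before asking whether $g_ju$ is marked. Each check asks whether a specified walk of length at most $4m$ is closed. That walk starts at a node already known to lie on a closed walk through $v$ of length at most $4m(\ell+1)$. The answer can therefore be read from $K_r(\Gamma,v)$ with $r=4m(\ell+2)$, and so can the set of words fixing $v$. If this neighborhood has no edges, then $v$ is not marked. □

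The next lemma will give the convergence of $f_n$. For a single track $\mathbf a$, let $b(\mathbf a)$ be the number of sites that do not lie on a cycle of length at most $m$ of the map $t\mapsto a_t$.

***Lemma 3.*** *For fixed $m$ and $\varepsilon$,*

$$\sum_{\mathbf a}\pi(\mathbf a)(1-\varepsilon)^{b(\mathbf a)}\le(1-\varepsilon)^ne^{o(n)}.$$

*Proof:* Call a segment *tied* if it contains a site on a cycle of length at most $m$. Fix a small $\delta>0$ and condition on the division into segments.

Suppose at least $\delta n$ segments are tied, and choose such a site $t_J$ in each tied segment $J$. Select each tied segment independently with probability $1/2$. With probability at least $2^{-m}$, the segment $J$ is selected and the cycle through $t_J$ meets no other selected segment. Hence there is a family of $s=\lceil2^{-m}\delta n\rceil$ tied segments in which the chosen cycle of each member meets no other member.

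There are at most $2^n$ choices for the sites $t_J$ of this family. Fix them, and fix the translations of all segments outside the family. Let $B_J$ be the set of sites whose orbit first meets the family in $J$, counting the starting site. These sets are disjoint and are determined by the fixed translations. Each $t_J$ must point into $B_J$. This has probability

$$\prod_J\frac{|B_J|}{n}\le s^{-s}.$$

Thus the probability of at least $\delta n$ tied segments is at most $2^ns^{-s}$, which decays faster than any exponential in $n$.

For the remaining tracks, use Eq. **4**. The choices of fewer than $\delta n$ tied segments, with their weights $\zeta$, contribute $e^{O(\delta\log(1/\delta))n}$. If $u$ sites lie outside the tied segments, then $b(\mathbf a)\ge u$. The divisions of those sites into segments have total weight at most $(1+\zeta)^u=(1-\varepsilon)^{-u}$, which is offset by the factor $(1-\varepsilon)^{b(\mathbf a)}$. Letting $\delta\to0$ proves the lemma. □

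*The construction.* Let $D$ be a large integer and put $K=2D/\Delta$. Apply *Theorem 2* with error 1 to the score $K\varphi$, obtaining $W_0$. Extend $W_0$ to a function $W_1$ on an alphabet with one additional letter, the *blank*, as follows.

- If $x$ is blank, $W_1(x;y,z)$ is a fixed rational within a factor 2 of $e^{K-D}$.
- If $x$ is not blank but $y$ or $z$ is, then $W_1(x;y,z)=\min W_0$.

Choose a positive integer $H$ with

$$e^{H-2}\ge\frac{\max W_1}{(1-\varepsilon)\min W_1}.\qquad\textbf{[10]}$$

Apply *Theorem 2* again, with $k=1$ and error 1, to the score that is $H$ on cycles of length at most $m$ and 0 elsewhere. Call the result $G$.

The letters of $W$ have three coordinates. We let $W$ be the product of $W_1$ on the first coordinate, $G$ on the second using track 1, $G$ on the third using track 2, and a rational constant within a factor 2 of $e^{D-K-2H}$. Let $\Sigma_0$ consist of the letters whose first coordinate is blank.

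*Statements* (i) *and* (ii). Constants in $O(\cdot)$ now depend only on $\varepsilon$ and are computable. Replacing $W$ by $W'$ changes each configuration's weight by a factor of at most $2^n$, so the estimates in this part apply to $W'$ as well.

Fix the pointers and the set $S$ of nonblank sites. Redirect every pointer from $S$ to its complement so that it points to its own site. The factors $W_1$ on $S$ are at most the factors $W_0$ of the resulting 2-graph on $S$. By *Lemma 2* and Eq. **2**, their product sums to at most $e^{(K\,\mathrm{val}+1)|S|}$. The two copies of $G$ contribute at most $e^{(2H+2)n}$. After averaging over the pointers, the total weight of the configurations with nonblank set $S$ is therefore at most

$$\exp\big((K\,\mathrm{val}-K+D)|S|+O(n)\big).\qquad\textbf{[11]}$$

Suppose $M$ does not halt. The coefficient of $|S|$ in Eq. **11** is then at most $-D$. Making every site blank and letting it point to itself shows that $Z_n\ge e^{-O(n)}$ for all $n$. Summing Eq. **11** over the $2^n$ sets $S$ gives

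$$f_n\le O(1),\qquad\mathbb E\,e^{D|S|}\le e^{O(n)}.$$

By Jensen's inequality, $1-\rho_n=O(1/D)$.

Suppose $M$ halts. The coefficient is then $D$. *Lemma 2* supplies a 2-graph $\Gamma$ with average score at least $1-1/K$ in which every node lies on a cycle of length at most $m$ of each map. For this graph, $\log Z_W(\Gamma)\ge(D-O(1))|\Gamma|$. By Eqs. **3** and **11**, for all large $n$,

$$f_n\ge D-O(1),\qquad\mathbb E\,e^{D(n-|S|)}\le e^{O(n)}.$$

Hence $\rho_n=O(1/D)$.

Multiply $W$ by a rational constant depending only on $\varepsilon$, so that $f_n\le0$ in the first case, and take $D$ large in terms of $\varepsilon$ and $\eta$. This gives (i) and (ii).

*Convergence.* Let $f^*=\sup_\Gamma|\Gamma|^{-1}\log Z_W(\Gamma)$, which is finite. Let $\Gamma$ be the transient graph of tracks $\mathbf a^1,\mathbf a^2$, and put $b=b(\mathbf a^1)+b(\mathbf a^2)$. Redirect each of the $b$ pointers counted here to its own site, obtaining $\Gamma'$. This multiplies $Z_{W_1}$ by at least $(\min W_1/\max W_1)^b$.

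Since $G$ sums to 1 in its first argument, $Z_G$ is a product over the cycles of its track. By Eq. **2**, a cycle of length $j>m$ contributes at most $e^j$, whereas a site pointing to itself contributes at least $e^{H-1}$. The redirection thus multiplies the contribution of the two copies of $G$ by at least $e^{(H-2)b}$. By Eq. **10**,

$$Z_W(\Gamma)\le(1-\varepsilon)^bZ_W(\Gamma')\le(1-\varepsilon)^be^{nf^*}.$$

Averaging over the two independent tracks and applying *Lemma 3* gives

$$\limsup_{n\to\infty}f_n\le f^*+2\log(1-\varepsilon).$$

Eq. **3** gives the matching lower bound, so $f_n$ converges. □

---

1. Ruelle, D. (1969) *Statistical Mechanics: Rigorous Results* (Benjamin, New York).
2. Marcus, B. & Pavlov, R. (2010) arXiv:1009.3063.
3. Mumford, D. (1996) in *ICIAM 95*, eds. Kirchgässner, K., Mahrenholtz, O. & Mennicken, R. (Akademie Verlag, Berlin), pp. 233–256.
4. Fridman, A. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 8092–8096.
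5. Allison, L., Edgoose, T. & Dix, T. I. (1998) *Proc. Int. Conf. Intell. Syst. Mol. Biol.* **6,** 8–16.
6. Li, N. & Stephens, M. (2003) *Genetics* **165,** 2213–2233.
7. Berger, R. (1966) *Mem. Amer. Math. Soc.* **66**.
8. Hochman, M. & Meyerovitch, T. (2010) *Ann. Math.* **171,** 2011–2038.
9. Cubitt, T. S., Perez-Garcia, D. & Wolf, M. M. (2015) *Nature* **528,** 207–211.
10. Bausch, J., Cubitt, T. S., Lucia, A., Perez-Garcia, D. & Wolf, M. M. (2018) *Proc. Natl. Acad. Sci. USA* **115,** 19–23.
11. Bowen, L., Chapman, M., Lubotzky, A. & Vidick, T. (2024) *The Aldous–Lyons Conjecture I: Subgroup Tests*, arXiv:2408.00110.
12. Bowen, L., Chapman, M. & Vidick, T. (2025) *The Aldous–Lyons Conjecture II: Undecidability*, arXiv:2501.00173.
13. Ji, Z., Natarajan, A., Vidick, T., Wright, J. & Yuen, H. (2020) arXiv:2001.04383.
14. Lyons, C., Terlov, G. & Vidnyánszky, Z. (2025) *The Ineffectiveness of the Regularity Lemma for Bounded Degree Graphs*, arXiv:2505.06215.
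15. Ornstein, D. S. & Weiss, B. (1987) *J. Anal. Math.* **48,** 1–141.
16. Csiszár, I. (1998) *IEEE Trans. Inf. Theory* **44,** 2505–2523.
17. Gruber, C. & Kunz, H. (1971) *Commun. Math. Phys.* **22,** 133–161.
18. Dobrushin, R. L. (1996) *Amer. Math. Soc. Transl. Ser. 2* **177,** 59–81.
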